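# Which Post-Processors Keep Utility Monotone? Classifying Stable Privacy Pipelines under Continuous Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy pipeline perturbs data and then post-processes the result. Alvim et al. call it *stable* if reducing the noise never harms any Bayesian analyst, and they showed that stability can fail. We determine exactly when it holds for additive noise on $\mathbb R^n$. Our criterion covers every deterministic Borel post-processor, and every centred, light-tailed noise with a density whose rescalings are ordered by refinement. Up to relabelling and null sets, a post-processor is stable if and only if its level sets are equidistant submanifolds, in the metric given by the noise's covariance, and the noise has the same distribution along corresponding normal directions.

For Laplace noise this leaves only linear queries followed by identification under a discrete group of symmetries. No noise of this kind, even with light tails weakened to finite variance, makes ArgMax, rounding, or projection onto a non-affine convex set stable. For Gaussian noise, an unstable pipeline fails at every pair of noise levels, and the added noise multiplies some analyst's advantage by an arbitrarily large factor.

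## 1 Introduction

A curator who relaxes a privacy parameter expects a more useful release in return. For the Laplace or Gaussian mechanism alone this is guaranteed, because a noisier output can be simulated from a less noisy one. Deployed systems, however, seldom publish the noisy vector itself. They round it, clip it, project it onto consistency constraints, or report the position of its largest entry.

Alvim, Fernandes, McIver, Morgan and Nunes [1] discovered that this second stage can destroy the guarantee, and they called a pipeline *stable* when the guarantee survives. They proved that random response followed by counting is stable, and exhibited unstable pipelines, including noisy ArgMax. Their wider aim was to separate the stable designs from the unstable ones. They also asked whether a lost stability can be recovered by changing the pipeline.

Their general test is a matrix identity, to be checked for each post-processor and each pair of privacy levels. It does not say what the stable post-processors look like. Here we describe them for continuous additive noise, with secrets ranging over $\mathbb R^n$. We assume only that the post-processor is deterministic, measurable and independent of the noise level.

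The contributions of this paper are the following.

- We give an **exact criterion** for stability under every centred, light-tailed noise family (Thm. 5). It consists of a geometric condition on the post-processor and a condition on one-dimensional marginals of the noise.
- We deduce an **explicit classification** for Laplace noise, and more generally for linear images of light-tailed i.i.d. non-Gaussian noise (Thm. 14).
- We show that **changing the noise cannot repair** ArgMax, thresholding, rounding, order statistics or non-affine convex projections, within the centred finite-variance families (Thm. 15).
- We show that **instability is unbounded in relative terms**, at every pair of Gaussian noise levels and at almost every pair of Laplace noise levels (Thm. 16).

Necessity is proved by repeating the noise many times at a small scale. By the central limit theorem, a stable post-processor must then be compatible with the heat equation, and that forces the geometry. For sufficiency we first treat Gaussian noise by a maximum principle. We then show that any obstruction for another noise is constant along normal lines and vanishes at infinity.

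## 2 Technical Background

### 2.1 Channels, utility and refinement

A *channel* $M$ is a Markov kernel from the secrets $\mathbb R^n$ to a standard Borel space. An analyst has a finitely supported prior $\pi$, finitely many actions and a loss function $\ell$. Her least expected loss after seeing the output is $U_\ell(\pi,M)$.

We write $M\sqsubseteq M'$ if $M'=M\cdot W$ for some kernel $W$, called a *witness*. This is *refinement*, or Blackwell's order [2, 3]. It implies $U_\ell(\pi,M)\le U_\ell(\pi,M')$ for every analyst.

A *yes/no question* is a pair $\mu_0,\mu_1$ of distributions with disjoint finite supports. The analyst has prior $(\mu_0+\mu_1)/2$ and must say which support contains the secret. Her least error probability is $(1-\mathrm{Adv}(M))/2$, where her *advantage* $\mathrm{Adv}(M)$ is the total variation distance between $\mu_0M$ and $\mu_1M$.

### 2.2 Additive noise

**Definition 1 (Noise family).** Let $Z$ be a random vector in $\mathbb R^n$ with a density, mean zero and finite covariance. For $b>0$, the channel $C_b$ sends $x$ to $x+bZ$. These channels form a *noise family* if, for all $b<b'$, there is an $R$ independent of $Z$ such that $bZ+R$ has the law of $b'Z$. The family is *light-tailed* if $\mathbb E e^{c|Z|}<\infty$ for some $c>0$.

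Adding $R$ witnesses $C_b\sqsubseteq C_{b'}$. The Gaussian mechanism is a light-tailed family. So is the Laplace mechanism, with $b$ proportional to $1/\varepsilon$. There the coordinates of $R$ are independent, and each is zero with probability $(b/b')^2$ and otherwise distributed as $b'Z_1$ [4]. Further examples are planar Laplace noise [5] and the surjective linear images of Laplace noise used by matrix mechanisms.

After a linear change of coordinates, applied also to the post-processor, **we assume that $Z$ has identity covariance**. Distances refer to these coordinates.

Write $\nu_b$ for the density of $bZ$, and put $C_bf(x)=\mathbb E f(x+bZ)$. The heat operator $H_t$ is convolution with the Gaussian density $\gamma_t$ of covariance $tI$. It is injective on $L^\infty$, and each $H_tf$ is real-analytic with bounded derivatives.

### 2.3 Parallel partitions

Given a partition of $\mathbb R^n$ into *cells*, write $x\sim y$ when $x,y$ share a cell. A function is *basic* if it is constant on cells. Let $d_F$ denote distance from a set $F$.

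**Definition 2 (Parallel partition).** A partition into closed cells is *equidistant* if $d_F$ is basic for every cell $F$. It is *parallel* if, in addition, each cell is a smooth embedded submanifold whose components have a common dimension. Different cells may have different dimensions.

The cells of an equidistant partition form a complete separable metric space, and the *quotient map* $Q$ sends a point to its cell. The relation $\sim$ is closed. Moreover, if $x\sim y$ and $x_j\to x$, there are $y_j\sim x_j$ with $y_j\to y$. The quotient maps of parallel partitions are the *manifold submetries* of [6].

Let $T_x$ and $N_x$ be the tangent and normal spaces of the cell at $x$.

**Definition 3 (Matched vectors).** Let $x\sim y$. Vectors $\xi\in N_x$ and $\eta\in N_y$ are *matched at $(x,y)$* if $x+s\xi\sim y+s\eta$ for all real $s$. Two vectors are *matched* if they are matched at some pair.

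Matched vectors have equal length, since $d_F(x+s\xi)=s|\xi|$ for small $s>0$, where $F$ is the cell of $x$. For the partition into concentric spheres, any two vectors of equal length are matched. For the partition into parallel hyperplanes, a normal vector is matched only with itself.

We use three known facts about parallel partitions.

- **(F1)** A line normal to one cell is normal to every cell it meets [7, Thm. 1.9].
- **(F2)** If $x\sim y$, $\xi\in N_x$, $\eta\in N_y$ and $x+s\xi\sim y+s\eta$ for all small $s>0$, then this holds for all real $s$ [6, Prop. 14].
- **(F3)** For $\xi\in N_x$ and small $s>0$, nearest-point projection from the cell of $x+s\xi$ to the cell of $x$ is a submersion at $x+s\xi$ [6, Lem. 45].

## 3 Additive-noise pipelines, and a criterion for stability

A *post-processor* is a Borel map $P$ from $\mathbb R^n$ to a standard Borel space. The pipeline $C_b\cdot P$ releases $P(x+bZ)$. The notion introduced in [1] becomes the following.

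**Definition 4 (Stability).** $P$ is *stable* for a noise family if $C_b\cdot P\sqsubseteq C_{b'}\cdot P$ whenever $b<b'$.

Two post-processors are *equivalent* if each is almost everywhere a Borel function of the other. Because the noise has a density, their pipelines then refine each other. Stability therefore depends only on the equivalence class.

**Theorem 5 (Classification).** For a light-tailed noise family and a post-processor $P$, the following are equivalent.

1. $P$ is stable.
2. For every yes/no question, $\mathrm{Adv}(C_b\cdot P)$ is non-increasing in $b$.
3. $P$ is equivalent to the quotient map of a parallel partition, and $\langle\xi,Z\rangle$ and $\langle\eta,Z\rangle$ have the same law whenever $\xi,\eta$ are matched.

The implications $(1)\Rightarrow(2)\Rightarrow(3)$ hold for every noise family, without light tails.

The implication $(1)\Rightarrow(2)$ is the data-processing inequality. Sec. 4 proves $(2)\Rightarrow(3)$, and Sec. 5 proves $(3)\Rightarrow(1)$.

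**Corollary 6 (Spherical noise).** For a spherically symmetric light-tailed family, such as Gaussian or planar Laplace noise, the stable post-processors are exactly those equivalent to quotient maps of parallel partitions.

*Proof.* Matched vectors have equal length, so the condition on laws is automatic. ∎

Thus the Euclidean norm, the sample variance and the singular values of a matrix are stable under Gaussian noise. In each case the cells are the orbits of a closed group of isometries. Some parallel partitions are not orbit partitions [8], so spherical noise also admits stable pipelines that no symmetry group explains.

## 4 What stability forces

### 4.1 Every noise leads to the heat equation

Let $\mathcal A\subseteq L^\infty(\mathbb R^n)$ consist of the bounded Borel functions of $P$, modulo null sets. It is weak-* closed, being the fixed space of conditional expectation given $P$ under a Gaussian measure. Hence a bounded function lies in $\mathcal A$ exactly when it integrates to zero against
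$$\mathcal A_\perp=\Big\{\varphi\in L^1:\int\varphi f=0\text{ for all }f\in\mathcal A\Big\}.$$
For $\varphi\in L^1$, put $\|\varphi\|_P=\sup\{\int\varphi f:f\in\mathcal A,\ |f|\le1\}$. This seminorm is at most $\|\varphi\|_1$, and
$$\mathrm{Adv}(C_b\cdot P)=\tfrac12\|(\mu_0-\mu_1)*\nu_b\|_P .$$

**Lemma 7.** Condition (2) of Thm. 5 implies
$$C_b\mathcal A\subseteq\mathcal A\quad\text{for all }b>0.\tag{$*$}$$
In turn, $(*)$ implies $H_t\mathcal A\subseteq\mathcal A$ for all $t>0$.

*Proof.* Every non-zero, finitely supported signed measure $\mu$ of total mass zero is a multiple of some $\mu_0-\mu_1$. So (2) gives $\|\mu*\nu_{b'}\|_P\le\|\mu*\nu_b\|_P$ for $b<b'$. Translation is continuous in $L^1$, so by discretisation the inequality extends to every $\varphi\in L^1$ of integral zero. For $\varphi\in\mathcal A_\perp$ we obtain
$$\|\varphi*\nu_{b'}\|_P\le\|\varphi*\nu_b\|_P\le\|\varphi*\nu_b-\varphi\|_1\longrightarrow0\qquad(b\to0).$$
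Thus convolution with $\nu_{b'}$ preserves $\mathcal A_\perp$, which is $(*)$.

By the central limit theorem, the $k$-fold convolution of $\nu_{\sqrt{t/k}}$ converges weakly to $\gamma_t$. Its convolution with $\varphi$ therefore converges in $L^1$ to $\varphi*\gamma_t$. Hence $\varphi*\gamma_t\in\mathcal A_\perp$. ∎

### 4.2 The level sets are parallel

**Lemma 8.** Suppose $H_t\mathcal A\subseteq\mathcal A$ for all $t>0$. Then $P$ is equivalent to the quotient map of an equidistant partition, for which every continuous member of $\mathcal A$ is basic.

*Proof.* Declare $x\sim y$ if all continuous members of $\mathcal A$ agree at $x$ and $y$. By the Lindelöf property, countably many of them, $f_1,f_2,\dots$, already define $\sim$.

For a cell $F$, the function $g=\sum_j2^{-j}\min(1,|f_j-f_j(F)|)$ is continuous, belongs to $\mathcal A$, and vanishes exactly on $F$. Each $H_t(\delta-g)_+$ is therefore basic. The elementary Gaussian asymptotic
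$$\lim_{t\to0}\,-2t\log H_t(\delta-g)_+(x)=d_{\{g<\delta\}}(x)^2$$
shows that $d_{\{g<\delta\}}$ is basic. As $\delta\to0$ it tends to $d_F$, by compactness of closed balls. So the partition is equidistant.

The sequence $(f_j)$ is almost everywhere a Borel function of $P$. It induces a continuous injection on the space of cells, so $Q$ is a Borel function of $(f_j)$, by the Lusin–Souslin theorem.

Conversely, embed the output space of $P$ in $[0,1]$, so that $P\in\mathcal A$. The functions $H_{1/k}P$ are continuous and basic, and they converge to $P$ almost everywhere. Hence $P$ is almost everywhere a Borel function of $Q$. ∎

Let $\mathcal S$ be the algebra of real-analytic basic functions whose derivatives of every order, including order zero, are bounded.

**Lemma 9.** Suppose that, for an equidistant partition, every $H_t$ takes bounded continuous basic functions to basic functions. Then $\mathcal S$ separates cells and is closed under $\Delta$ and under the products
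$$B_k(f,g)=\sum_{i_1,\dots,i_k}\partial_{i_1\cdots i_k}f\;\partial_{i_1\cdots i_k}g\qquad(k\ge0).$$
Moreover the partition is parallel.

*Proof.* The functions $H_t\min(d_F,1)$ lie in $\mathcal S$ and separate cells. For $f\in\mathcal S$, the function $\Delta f=\lim_{t\to0}2(H_tf-f)/t$ is basic. Closure under $B_k$ follows by induction from
$$2B_{k+1}(f,g)=\Delta B_k(f,g)-B_k(\Delta f,g)-B_k(f,\Delta g).$$
App. A proves that the cells are submanifolds. ∎

### 4.3 The condition on the noise

**Lemma 10.** Condition $(*)$ implies (3) of Thm. 5.

*Proof.* Lemmas 7–9 provide the parallel partition. If $f$ is bounded, continuous and basic, then $C_bf$ is a continuous member of $\mathcal A$, and so is basic. Thus the law of $Q(x+bZ)$ depends only on the cell of $x$.

Let unit vectors $\xi,\eta$ be matched at two points $x,y$ of a cell $F$. For small $r>0$, the function $d_F$ is smooth near $x+r\xi$ and $y+r\eta$, with gradients $\xi$ and $\eta$ there. These two points share a cell, so
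$$\frac{d_F(x+r\xi+bZ)-r}{b}\qquad\text{and}\qquad\frac{d_F(y+r\eta+bZ)-r}{b}$$
have the same law. As $b\to0$ they converge to $\langle\xi,Z\rangle$ and $\langle\eta,Z\rangle$. ∎

Together with Lem. 7, this proves $(2)\Rightarrow(3)$.

## 5 Conditions that guarantee stability

Fix a parallel partition, and let $R$ be as in Def. 1. It suffices to show that
$$\text{the law of }Q(x+R)\text{ depends only on }Q(x).\tag{$\dagger$}$$
That law is then a weakly continuous kernel $W$ on the space of cells, and $C_b\cdot Q\cdot W=C_{b'}\cdot Q$. Condition $(\dagger)$ is the continuous counterpart of the matrix identity in [1].

### 5.1 Gaussian noise

Let $d$ be the largest dimension of a cell, and let $\Omega$ be the union of the $d$-dimensional cells. For $\xi\in N_x$, let $S_\xi$ be the shape operator on $T_x$. Our sign convention is $\langle S_\xi a,a\rangle=\langle\mathrm{II}(a,a),\xi\rangle$, where $\mathrm{II}$ is the second fundamental form. The following lemma is proved in App. B.

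**Lemma 11.**

1. If $x\sim y$, every $\xi\in N_x$ is matched at $(x,y)$ with some $\eta\in N_y$.
2. If $x\sim y$ lie in $\Omega$, there is a linear isometry $O:N_x\to N_y$ such that each $\xi$ is matched at $(x,y)$ with $O\xi$.
3. In that case $\operatorname{tr}S_\xi=\operatorname{tr}S_{O\xi}$.
4. $\Omega$ is open and dense. If $n\ge3$ and $x,y\in\Omega$, some superharmonic $h\ge0$ is finite at $x,y$ and infinite off $\Omega$.

**Lemma 12.** Every $H_t$ takes bounded continuous basic functions to basic functions.

*Proof.* We may assume $n\ge3$, by replacing each cell $F$ with $F\times\mathbb R^2$.

*A comparison.* Let $u_1,u_2$ be smooth. Suppose that $u_1(y')-u_2(x')$, restricted to pairs $x'\sim y'$, has a maximum at $(x,y)\in\Omega^2$. We claim that $\Delta u_1(y)\le\Delta u_2(x)$.

On the common cell, $u_1$ is maximal at $y$ and $u_2$ is minimal at $x$, so both gradients are normal. Put $v=\nabla u_2(x)$. Variation along $(x+\xi,y+O\xi)$ gives $\nabla u_1(y)=Ov$ and
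$$\operatorname{tr}_{N_y}D^2u_1\le\operatorname{tr}_{N_x}D^2u_2 .$$
Variation within the cell gives
$$\operatorname{tr}_{T_y}D^2u_1+\operatorname{tr}S_{Ov}\le0\le\operatorname{tr}_{T_x}D^2u_2+\operatorname{tr}S_v .$$
The claim follows from Lem. 11(3).

*The maximum principle.* Let $f$ be bounded, continuous and basic, and put $u(t,\cdot)=H_tf$. Fix $x_0\sim y_0$ in $\Omega$ and $t_0,\delta>0$. Take $h$ from Lem. 11(4), finite at $x_0,y_0$, and put $K=2\|f\|_\infty/\delta$.

A radial mollification $\tilde h$ of $h$ is smooth and superharmonic, with $0\le\tilde h\le h$. Since $h$ is lower semicontinuous, we can arrange $\tilde h\ge K$ on the compact set $\{|x|^2\le K\}\setminus\Omega$. Put $w=\tilde h+|x|^2$, so that $\Delta w\le2n$. For $0\le t\le t_0$ and $x\sim y$, consider
$$\Theta(t,x,y)=u(t,y)-u(t,x)-\delta\big(w(x)+w(y)\big)-(2n+1)\delta t .$$

Suppose $\Theta$ is positive somewhere. Then it attains a positive maximum. There $t>0$, because $f$ is basic. Also $w(x),w(y)<K$, so $x,y\in\Omega$. The time derivative gives
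$$\tfrac12\big(\Delta u(t,y)-\Delta u(t,x)\big)\ge(2n+1)\delta .$$
The comparison, applied to $u\mp\delta w$, bounds the left side by $2n\delta$. This is a contradiction.

So $\Theta(t_0,x_0,y_0)\le0$. The values $w(x_0),w(y_0)$ are bounded independently of $\delta$, and letting $\delta\to0$ gives $u(t_0,y_0)\le u(t_0,x_0)$. Symmetry gives equality. Density of $\Omega$ extends it to all pairs $x\sim y$. ∎

This proves $(\dagger)$ for Gaussian noise.

### 5.2 From Gaussian noise to differential operators

By Lem. 12, the conclusions of Lem. 9 now hold for every parallel partition. We record two consequences.

*Gradients are matched.* Let $f\in\mathcal S$ and $x\sim y$, and let $\eta$ be a match at $(x,y)$ of $\xi=\nabla f(x)$. Then $\langle\nabla f(y),\eta\rangle=|\xi|^2$, while $|\nabla f(y)|=|\xi|=|\eta|$. Hence $\eta=\nabla f(y)$.

*Local coordinates for cells.* Choose $\Phi=(\Phi_1,\dots,\Phi_c)$ in $\mathcal S$ with gradients independent at some point, and with $c$ maximal. We exclude the trivial case $c=0$ of a single cell. The Gram determinant $J$ of these gradients is analytic and basic. So $\Omega_\Phi=\{J\ne0\}$ is an open dense union of cells.

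By maximality of $c$, every $f\in\mathcal S$ is locally a function of $\Phi$ on $\Omega_\Phi$. The cells there are therefore locally the level sets of $\Phi$, and the $\nabla\Phi_i$ span the normal spaces. Further, let $x\sim y$ in $\Omega_\Phi$, with $x'$ near $x$ and $y'$ near $y$. Then $x'\sim y'$ exactly when $\Phi(x')=\Phi(y')$, because the cell of $x'$ passes near $y$.

Call a smooth $g$, defined near $x$ and $y$, *basic near $(x,y)$* if $g(x')=g(y')$ for all such pairs $x'\sim y'$. Equivalently, $g$ is the same smooth function of $\Phi$ near both points. By the chain rule, $\Delta g$ is then basic near $(x,y)$ too.

**Lemma 13.** Let $p$ be a homogeneous polynomial of degree $k\ge1$ that takes equal values on matched vectors. Then $p(\partial)f$ is basic for every $f\in\mathcal S$.

*Proof.* For $x\sim y$ in $\Omega_\Phi$, define the *defect* $\delta_{x,y}g=p(\partial)g(x)-p(\partial)g(y)$. By Taylor expansion and density, it suffices to show that the defect vanishes on all monomials in $\Phi-\Phi(x)$.

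It vanishes in degree zero and in degrees above $k$. It also vanishes in degree $k$. Indeed that degree is spanned by the powers $(\alpha\cdot(\Phi-\Phi(x)))^k$, on which $p(\partial)$ takes the value $k!\,p(\nabla(\alpha\cdot\Phi))$ at $x$ and at $y$, and the two gradients are matched.

Suppose the lemma fails. Let $m$ be the largest degree in which the defect is non-zero for some pair, so that $1\le m<k$. Then $\delta_{x,y}$ annihilates every function, basic near $(x,y)$, that vanishes there to order $m+1$. Consequently, for $\xi\in N_x$, the number
$$q(x,y,\xi)=\delta_{x,y}\big((g-g(x))^m\big)$$
is the same for all $g$ basic near $(x,y)$ with $\nabla g(x)=\xi$. It is continuous in $(x,y,\xi)$ and not identically zero.

Choose $x,y$ in a cell $F\subseteq\Omega_\Phi$ and a unit $\xi\in N_x$ with $q(x,y,\xi)\neq0$. Write $\xi=\nabla(\alpha_0\cdot\Phi)(x)$, and let $\eta=\nabla(\alpha_0\cdot\Phi)(y)$ be its match. The Gauss map $(z,\omega)\mapsto\omega$ of the unit normal bundle of $F$ has locally constant rank on an open dense set. Perturbing $(x,y,\alpha_0)$, we may assume that both $(x,\xi)$ and $(y,\eta)$ lie in that set.

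Put $x_s=x+s\xi$ and $y_s=y+s\eta$. By (F1), $q(s)=q(x_s,y_s,\xi)$ is defined outside the discrete set where $J(x_s)=0$.

*Step 1: $q(s)$ is constant.* For small $s>0$, the function $g=d_F$ is basic near $(x_s,y_s)$ and satisfies $|\nabla g|=1$. Expand
$$e^{-\lambda g}\,p(\partial)e^{\lambda g}=\sum_j\lambda^ja_j,\qquad a_j(z)=\frac1{j!}\,p(\partial)\big[(g-g(z))^j\big](z).$$
By the choice of $m$, the coefficient $a_{m+1}$ is basic near $(x_s,y_s)$. Also $q(s)=m!\,(a_m(x_s)-a_m(y_s))$.

Now $\Delta$ commutes with $p(\partial)$, and $\Delta e^{\lambda g}=(\lambda^2+\lambda\Delta g)e^{\lambda g}$. Apply both orders of composition to $e^{\lambda g}$, divide by $e^{\lambda g}$, and compare coefficients of $\lambda^{m+1}$. This gives
$$2\langle\nabla g,\nabla a_m\rangle(z)+\Delta a_{m+1}(z)=\frac1{m!}\,p(\partial)\big[(\Delta g-\Delta g(z))(g-g(z))^m\big](z).$$
The bracketed function is the same for $z=x_s$ and $z=y_s$. It is basic near that pair and vanishes to order $m+1$. So the right side agrees at $x_s$ and $y_s$, as does $\Delta a_{m+1}$. Since $\nabla g$ equals $\xi$ and $\eta$ at these points, $q'(s)=0$.

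Expressing $\xi$ in the basis $\nabla\Phi_i(x_s)$ by Cramer's rule shows that $J(x_s)^mq(s)$ extends to an analytic function on $\mathbb R$. Hence $q(s)=q(0)$ wherever it is defined.

*Step 2: $q(s)\to0$ as $s\to\infty$.* We construct a test function that is almost linear. For $z\in F$ and $\alpha\in\mathbb R^c$, put
$$E(z,\alpha)=z+\nabla(\alpha\cdot\Phi)(z).$$
Gradients are matched, so $\Phi(E(z,\alpha))=\Psi(\alpha)$ does not depend on $z$.

Take $s$ beyond the finitely many focal times of the two lines, with $J(x_s)\ne0$. Then $E$ is a local diffeomorphism at $(x,s\alpha_0)$ and at $(y,s\alpha_0)$. It follows that $\Psi$ is a local diffeomorphism at $s\alpha_0$. Define $g_s$ near $x_s$ and $y_s$ by
$$g_s(E(z,\alpha))=|\nabla(\alpha\cdot\Phi)(z)| .$$
The right side depends only on $\alpha$, so $g_s$ is basic near $(x_s,y_s)$. At a point $w=z+r\omega$, with $\omega$ the corresponding unit normal, its gradient is $\omega$.

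We estimate the derivatives of $g_s$ at $x_s$; the argument at $y_s$ is identical. By constant rank, the Gauss map sends a neighbourhood of $(x,\xi)$ onto a submanifold $\Sigma$ of the unit sphere. Since $d\langle z,\omega\rangle=\langle z,d\omega\rangle$, the function $\langle z,\omega\rangle$ descends to a smooth function $\sigma$ on $\Sigma$. The same identity shows that $\nabla g_s(w)$ is a critical point on $\Sigma$ of
$$\omega\mapsto\langle w/s,\omega\rangle-\sigma(\omega)/s .$$
The limiting function $\langle\xi,\omega\rangle=1-|\omega-\xi|^2/2$ has a non-degenerate critical point at $\xi$. By the implicit function theorem, for large $s$ and $w$ near $x_s$,
$$\nabla g_s(w)=\widehat\omega(w/s,1/s),$$
where $\widehat\omega$ is a fixed smooth function near $(\xi,0)$. Thus $D^jg_s(x_s)=O(s^{1-j})$ for every $j\ge1$.

Finally, $q(s)=\delta_{x_s,y_s}((g_s-s)^m)$. Every term distributes $k>m$ derivatives over $m$ factors, so it contains a derivative of $g_s$ of order at least two. Hence $q(s)\to0$.

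The two steps contradict $q(0)\ne0$. ∎

### 5.3 Every light-tailed noise

*Proof of Thm. 5, $(3)\Rightarrow(1)$.* The vector $R$ has an exponential moment, because $bZ+R$ does. Near the origin, its characteristic function is that of $b'Z$ divided by that of $bZ$. By (3), each polynomial $p_k(\xi)=\mathbb E\langle\xi,R\rangle^k$ therefore takes equal values on matched vectors.

Let $g$ be bounded, continuous and basic, and let $x\sim y$. By Lem. 12 and uniqueness of Laplace transforms, $g$ has the same spherical means about $x$ and $y$. So $f=g*\chi$ belongs to $\mathcal S$ whenever $\chi$ is a radial Schwartz function with Fourier transform supported in a ball, of radius $\Lambda$ say. Put
$$u(\theta)=\mathbb Ef(x+\theta R)-\mathbb Ef(y+\theta R).$$
Bernstein's inequality gives $|u^{(k)}(\theta)|\le2\|f\|_\infty\Lambda^k\,\mathbb E|R|^k$ for all real $\theta$. The exponential moment then makes $u$ analytic on $\mathbb R$. We have $u(0)=0$, and by Lem. 13
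$$u^{(k)}(0)=p_k(\partial)f(x)-p_k(\partial)f(y)=0\qquad(k\ge1).$$
Hence $u(1)=0$. Letting $\chi$ run through an approximate identity gives $\mathbb Eg(x+R)=\mathbb Eg(y+R)$, which is $(\dagger)$. ∎

The partition in (3) is unique. Indeed, by Lem. 12 the law of $Q$ after Gaussian noise depends only on the starting cell, so $H_tf$ is basic for every $f\in\mathcal A$. The bounded continuous basic functions are thus exactly the continuous members of $\mathcal A$.

For an example that uses both parts of the criterion, let at least two users perturb their locations with independent planar Laplace noise. The multiset of their noisy distances from a fixed landmark is stable. The sum of the squared distances is unstable: its cells are parallel, being concentric spheres, but the joint noise is not spherically symmetric.

## 6 Stability and instability in Laplace perturbations

For Laplace noise the condition on matched vectors rules out all curvature. We use a theorem of Marcinkiewicz [9]. Let $Y$ have i.i.d. non-degenerate, non-Gaussian coordinates with all moments finite. If $\langle a,Y\rangle$ and $\langle a',Y\rangle$ have the same law, then $a'$ is a signed permutation of $a$. For Laplace coordinates this can be read off the characteristic function.

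**Theorem 14 (Stability comes from symmetry).** Suppose a noise family has $Z=MY$, where $M$ is a matrix and $Y$ has i.i.d., centred, light-tailed, non-Gaussian coordinates. Then $P$ is stable if and only if it is equivalent to
$$z\longmapsto\text{the }\Gamma\text{-orbit of }\Pi z,$$
where $\Pi$ is the orthogonal projection onto a subspace $E$, and $\Gamma$ is a discrete group of isometries of $E$ whose linear parts preserve the law of $\Pi Z$.

For the Laplace mechanism, the permitted linear parts are exactly the restrictions of signed permutations that preserve $E$.

*Proof.* The cells of such a map are locally finite unions of translates of $E^\perp$, and they form a parallel partition. Suppose $\xi,\eta$ are matched at $(x,y)$. By discreteness, one element of $\Gamma$ carries $\Pi x+s\xi$ to $\Pi y+s\eta$ for infinitely many $s$. Its linear part takes $\xi$ to $\eta$, so (3) of Thm. 5 holds.

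Conversely, suppose (3) holds. If there is only one cell, take $E=0$. Otherwise use $\Phi$ and $\Omega_\Phi$ from Sec. 5.2. Scale $Y$ to unit variance, so that $MM^{\mathsf T}=I$. Let $\mathcal G$ be the finite set of matrices $M\sigma M^{\mathsf T}$ with $\sigma$ a signed permutation.

Let $x\sim y$. For each $f\in\mathcal S$ the gradients at $x$ and $y$ are matched, so Marcinkiewicz's theorem gives $\nabla f(y)=G\nabla f(x)$ for some $G\in\mathcal G$. A real vector space is not a finite union of proper subspaces. Hence a single $G$ works for all $f\in\mathcal S$.

*The cells are flat.* Along a cell in $\Omega_\Phi$ the normal space now takes finitely many values, so it is locally constant. Fix $x\in\Omega_\Phi$. Its cell $F$ agrees near $x$ with $x+E^\perp$ for some subspace $E$, and there $d_F(z)=|\Pi(z-x)|$.

Nearby cells are locally flat, have the same dimension, and keep this function constant. So they too are parallel to $E^\perp$. Every $f\in\mathcal S$ thus has zero derivative along $E^\perp$ near $x$, and by analyticity everywhere. We may now work in $E$, where the cells in $\Omega_\Phi$ are discrete.

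*The cells are orbits.* Let $x\sim y$ in $E\cap\Omega_\Phi$. There is a local diffeomorphism $\phi$ of $E$ with $\phi(x)=y$ and $\Phi\circ\phi=\Phi$, and it satisfies $\phi(z)\sim z$. The Gram matrices of the $\nabla\Phi_i$ agree at $z$ and $\phi(z)$. So $D\phi(z)$ is orthogonal and carries $\nabla\Phi_i(z)$ to $\nabla\Phi_i(\phi(z))$. It is therefore the restriction of a member of $\mathcal G$, and by continuity it is constant.

Thus $\phi$ extends to an isometry of $E$. By analyticity it preserves every $f\in\mathcal S$, and hence every cell.

Let $\Gamma$ be the closed group of all isometries of $E$ that preserve every cell. Its identity component fixes the dense set $E\cap\Omega_\Phi$ pointwise, so $\Gamma$ is discrete. Any pair $x\sim y$ is a limit of pairs in $\Omega_\Phi$, and a subsequence of the corresponding isometries converges. So $\Gamma$ is transitive on every cell.

Finally, the linear part $A$ of an element of $\Gamma$ matches each $\xi\in E$ with $A\xi$. By (3) it preserves the law of $\Pi Z$. For the Laplace mechanism, this says that $A\xi$ is a signed permutation of $\xi$ for each $\xi\in E$. The finite-union argument again gives a single signed permutation. ∎

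Under the Laplace mechanism, therefore, linear queries, sorting, coordinatewise absolute values and reduction modulo a lattice are each stable. The Euclidean norm for $n\ge2$ and the sample variance for $n\ge3$ are unstable, although both are stable under Gaussian noise.

## 7 The instability of ArgMax, rounding and projection

### 7.1 Post-processors that no noise family repairs

**Theorem 15.** For every noise family, light-tailed or not and with any covariance, each of the following is unstable for some yes/no question.

- **(a)** A post-processor that is constant on a set of positive measure but is not almost everywhere constant. This includes ArgMax for $n\ge2$, thresholding and rounding.
- **(b)** Euclidean projection onto a non-empty closed convex set that is not an affine subspace.
- **(c)** Any single order statistic, such as the maximum, for $n\ge2$.

*Proof.* Suppose (2) of Thm. 5 holds. By Lemmas 7–9, the analytic functions in $\mathcal S$ are almost everywhere functions of $P$, and together they determine $P$ almost everywhere. If $P$ is continuous, they determine it everywhere. These facts are unaffected by a linear change of coordinates.

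(a) Each $f\in\mathcal S$ is constant on a set of positive measure, and hence constant. So $P$ is almost everywhere constant, a contradiction.

(b) The map $T(z)=2z-P(z)$ satisfies $P\circ T=P$ and has the Lipschitz inverse $(z+P(z))/2$. So $f\circ T=f$ for $f\in\mathcal S$, first almost everywhere and then by continuity.

Take $z_0$ in the relative interior of the convex set, and let $z_1$ be a nearest point of its relative boundary. Then $v=z_1-z_0$ is an outer normal at $z_1$. So $f(z_1+2^jv)$ is the same for all $j\in\mathbb Z$, and by analyticity $f$ is constant on the line $z_1+\mathbb Rv$. Hence $f(z_0)=f(z_1)$ for all $f\in\mathcal S$, although $P(z_0)\ne P(z_1)$.

(c) For each $j$ there is an open set on which $P(z)=z_i$ with $i\ne j$. Each $f\in\mathcal S$ has $\partial_jf=0$ there, and hence everywhere. So $f$ is constant, a contradiction. ∎

### 7.2 How large is the failure?

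One might hope that an unstable pipeline is stable up to a constant factor, or over a limited range of noise levels. The next theorem excludes both possibilities for the two standard mechanisms.

**Theorem 16 (Unbounded instability).** Say that a pair $b<b'$ *fails on $X$* if, for every $K$, some yes/no question supported in $X$ has
$$\mathrm{Adv}(C_{b'}\cdot P)>K\,\mathrm{Adv}(C_b\cdot P).$$

- **(a)** If $P$ is unstable for Gaussian noise, every pair fails on every non-empty open $X\subseteq\mathbb R^n$.
- **(b)** If $P$ is unstable for Laplace noise, almost every pair fails on $X=\mathbb R^n$.

*Proof.* Consider the functions $\mu*\nu_b$, where $\mu$ has total mass zero and finite support in $X$. In both cases they are dense among the $L^1$ functions of integral zero. To see this, let a bounded $h$ annihilate them. Then $C_bh$ is constant on $X$, and hence on $\mathbb R^n$ (by analyticity in the Gaussian case). Since $C_b$ is injective on $L^\infty$, the function $h$ is constant.

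Suppose the pair $b<b'$ does not fail, so that $\|\mu*\nu_{b'}\|_P\le K\|\mu*\nu_b\|_P$ for some $K$ and all such $\mu$. Let $\rho$ be the law of $R$. For $\varphi\in\mathcal A_\perp$, choose $\mu_j$ with $\mu_j*\nu_b\to\varphi$ in $L^1$. Then $\mu_j*\nu_{b'}\to\varphi*\rho$, and so
$$\varphi*\rho\in\mathcal A_\perp\quad\text{for every }\varphi\in\mathcal A_\perp.\tag{$\ddagger$}$$

Since $P$ is unstable, Lem. 10 and Thm. 5 show that $(*)$ is false. Fix $\varphi\in\mathcal A_\perp$, $f\in\mathcal A$ and $b_0>0$ with $\int\varphi\,C_{b_0}f\ne0$.

(a) The function $\psi(t)=\int\varphi\,H_tf$ extends holomorphically to $\operatorname{Re}t>0$, where $\|\gamma_t\|_1=(|t|/\operatorname{Re}t)^{n/2}$. Put $\tau=b'^2-b^2$. Iterating $(\ddagger)$ gives $\psi(k\tau)=0$ for all $k\ge1$. Now $\psi(t)/t^n$ is bounded on $\operatorname{Re}t>\tau/2$, and these zeros violate the Blaschke condition. So $\psi\equiv0$, contradicting $\psi(b_0^2)\ne0$.

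(b) By the formula for $R$ in Sec. 2.2, the function $\psi(b,b')=\int(\varphi*\rho)f$ is a polynomial in $(b/b')^2$ with coefficients analytic in $b'>0$. It is non-zero at $(0,b_0)$, so its zero set has measure zero. By $(\ddagger)$, that set contains every pair that does not fail. ∎

Part (a) applies even when $X$ is a small ball deep inside the feasible region of a projection. Knowing that the true data satisfy the constraints does not restore stability.

## 8 Discussion

For a curator who wants monotone utility for all analysts, the results suggest a simple design. Publish the noisy vector or a linear function of it, and leave rounding, clipping and non-negativity corrections to the analyst. Where those steps must precede publication, Thm. 15 shows that substituting another centred finite-variance noise family will not help. This answers the recovery question of [1] negatively for that kind of redesign.

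The mean-zero hypothesis matters. Suppose the noise is the negative of an exponential variable. Then $R\le0$, so $\max(z+R,0)$ depends on $z$ only through $\max(z,0)$, and clipping at zero is stable.

The results have three limits.

- They do not cover discrete noise, finite sets of secrets, or post-processors that are randomised or depend on $b$. They therefore complement the finite examples of [1] and do not subsume them.
- They concern all analysts at once. A particular loss function may behave monotonically in an unstable pipeline.
- Thm. 16 concerns ratios of advantages. The advantages themselves may be small.

## 9 Related work

Refinement within families of private mechanisms was studied by Chatzikokolakis, Fernandes and Palamidessi [10], and stability is due to Alvim et al. [1]. Koufogiannis, Han and Pappas [4] used the refinement of Laplace mechanisms for gradual release. Andersson, Retschmeier, Nelson and Pagh [11] extended this to lossless multiple release, which for two privacy levels amounts to refinement. They showed that invertible post-processing preserves it, and introduced a weaker notion for other post-processors. Thm. 5 identifies, for our families, the non-invertible post-processors that preserve refinement.

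Condition $(\dagger)$ is Dynkin's criterion for a function of a Markov process to be Markov; see [12, 13]. Continuous real-valued Markov functions of Brownian motion were determined by Walsh [14] on the line, and by Wang and Chen [15] in higher dimensions.

Our treatment of the Gaussian case builds on Riemannian geometry. Mendes and Radeschi [6] established a correspondence between manifold submetries of spheres and polynomial algebras closed under the Laplacian, and the products $B_k$ come from that theory. Lin, Mendes and Radeschi [16] extended it to a class of compact homogeneous spaces. Kapovitch and Lytchak [7] developed the structure theory of equidistant partitions.

Lem. 11(3) is of a known type. Deriving equal mean curvature from focal points appears for spheres in [17, 6], and for Euclidean space in the work of Lytchak and Wilking [18]. We include a proof suited to our definitions. App. A borrows the idea of maximal contact from resolution of singularities. Step 1 of Lem. 13 adapts the classical fact that an operator commuting with the Laplacian has a symbol conserved along geodesics.

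To our knowledge, the criterion for general noise, the classification of Thm. 14 and the dichotomy of Thm. 16 do not appear in these works.

## 10 Conclusions

For centred, light-tailed additive noise families on $\mathbb R^n$, the stability of a deterministic post-processor is decided by two conditions: its level sets must be parallel, and the noise must have equal marginals along matched normals. Spherical noise admits every parallel partition. Laplace noise admits only linear queries and their discrete symmetries. ArgMax, rounding and non-affine convex projections are unstable for all these families. Randomised post-processors, and stability for a prescribed loss function, are natural next questions.

## References

Numbered results in [6] and [7] refer to the arXiv versions.

1. M. S. Alvim, N. Fernandes, A. McIver, C. Morgan, G. H. Nunes. A novel analysis of utility in privacy pipelines, using Kronecker products and quantitative information flow. *ACM CCS*, 2023.
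2. D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 1953.
3. M. S. Alvim, K. Chatzikokolakis, A. McIver, C. Morgan, C. Palamidessi, G. Smith. *The Science of Quantitative Information Flow*. Springer, 2020.
4. F. Koufogiannis, S. Han, G. J. Pappas. Gradual release of sensitive data under differential privacy. arXiv:1504.00429.
5. M. E. Andrés, N. E. Bordenabe, K. Chatzikokolakis, C. Palamidessi. Geo-indistinguishability: differential privacy for location-based systems. *ACM CCS*, 2013.
6. R. A. E. Mendes, M. Radeschi. Laplacian algebras, manifold submetries and the Inverse Invariant Theory Problem. arXiv:1908.05796.
7. V. Kapovitch, A. Lytchak. Structure of submetries. arXiv:2007.01325.
8. D. Ferus, H. Karcher, H. F. Münzner. Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.* 177, 1981.
9. J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.* 44, 1939.
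10. K. Chatzikokolakis, N. Fernandes, C. Palamidessi. Comparing systems: max-case refinement orders and application to differential privacy. *IEEE CSF*, 2019.
11. J. D. Andersson, L. Retschmeier, B. Nelson, R. Pagh. Private lossless multiple release. arXiv:2505.22449.
12. L. C. G. Rogers, J. W. Pitman. Markov functions. *Ann. Probab.* 9, 1981.
13. J. Glover. Markov functions. *Ann. Inst. H. Poincaré Probab. Statist.* 27, 1991.
14. J. B. Walsh. Functions of Brownian motion. *Proc. Amer. Math. Soc.* 49, 1975.
15. A. T. Wang, C. S. Chen. Functions of an $n$-dimensional Brownian motion that are Markovian. *Israel J. Math.* 34, 1979.
16. S. Lin, R. A. E. Mendes, M. Radeschi. Manifold submetries from compact homogeneous spaces. arXiv:2512.16606.
17. M. M. Alexandrino, M. Radeschi. Isometries between leaf spaces. *Geom. Dedicata* 174, 2015.
18. A. Lytchak, B. Wilking. Smoothness of submetries. arXiv:2411.15324.
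19. G. Alberti, L. Ambrosio, P. Cannarsa. On the singularities of convex functions. *Manuscripta Math.* 76, 1992.
20. D. H. Armitage, S. J. Gardiner. *Classical Potential Theory*. Springer, 2001.

# Appendices

## A Smoothness of the cells (Lem. 9)

Fix a cell $F$, and let $\mathcal I$ be the set of $f\in\mathcal S$ that vanish on $F$. For non-zero $f\in\mathcal I$, the order of vanishing at $x\in F$ is the least $k$ with $B_k(f,f)(x)\ne0$. It is finite by analyticity, and it is the same at every $x\in F$ because $B_k(f,f)$ is basic. Call it $m(f)$.

For $x\in F$, let $V_x$ be the orthogonal complement of all the vectors
$$\nabla\partial^\beta f(x),\qquad 0\ne f\in\mathcal I,\quad|\beta|=m(f)-1 .$$
The lowest-degree Taylor term at $x$ of any $f\in\mathcal I$ is invariant under translation by $V_x$. We show that $F$ is a submanifold with tangent spaces $V_x$.

**Step 1: $\dim V_x$ is constant on $F$.** The function $B_{m(f)-1}(f,f)$ is a sum of squares of the $\partial^\beta f$ above, which vanish on $F$. Its Hessian at $x$ is positive semidefinite, with range spanned by their gradients. So the codimension of $V_x$ is the largest rank of $A=D^2g(x)$, as $g$ ranges over finite sums of such functions.

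Put $g_1=g$ and $g_{j+1}=\frac12B_1(g,g_j)$. By induction, $g_j(x+w)=\frac12\langle w,A^jw\rangle+O(|w|^3)$. Hence $\operatorname{tr}A^j=\Delta g_j(x)$ is constant on $F$ for every $j$. These traces determine the rank of $A$.

**Step 2: if $z$ is a nearest point of $F$ to $y\notin F$, then $y-z\perp V_z$.** Translate so that $z=0$. The functions $D_r(w)=\min(1,d_F(rw)/r)$ are 1-Lipschitz and vanish at $0$. Along some sequence $r\to0$ they converge locally uniformly to a function $D$. Then $u_r=H_1D_r$ converges, with all its derivatives at $0$, to $u=H_1D$. Moreover
$$u_r(w)-u_r(0)=f_r(rw),$$
where $f_r\in\mathcal I$ is $H_{r^2}\min(1,d_F/r)$ minus its value on $F$.

Fix $k$. For each degree $m\le k$, choose members of $\mathcal I$ of order $m$ whose lowest Taylor terms form a basis of all such terms of that degree. Call the chosen functions $e_i$ and their lowest terms $q_i$. The $q_i$ are linearly independent, and the $k$-jets of the $e_i$ span the $k$-jets of $\mathcal I$.

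The $k$-jet of $u_r-u_r(0)$ is thus a linear combination of the $k$-jets of $r^{-m(e_i)}e_i(rw)$. These converge to the independent polynomials $q_i$, so the coefficients converge too. Hence the $k$-jet of $u-u(0)$ lies in the span of the $q_i$, and is invariant under translation by $V_0$.

Since $k$ was arbitrary and $u$ is analytic, $u$ is $V_0$-invariant. By injectivity of $H_1$, so is $D$. In particular $D$ vanishes on $V_0$.

The open ball of radius $|y|$ about $y$ misses $F$. So $d_F(rw)\ge|y|-|y-rw|$, and in the limit $D(w)\ge\min(1,\langle w,y\rangle/|y|)$. Applying this to $\pm v$ for $v\in V_0$ gives $\langle v,y\rangle=0$.

**Step 3: $F$ is a submanifold.** Fix $x\in F$, and choose functions $\partial^\beta f$ as above whose gradients at $x$ form a basis of $V_x^\perp$. Near $x$, their common zero set is an analytic submanifold $L$ containing $F$. For $z\in F$ near $x$ we have $V_z\subseteq T_zL$, with equality by Step 1.

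Suppose points $y\in L\setminus F$ occur arbitrarily close to $x$. Their nearest points $z\in F$ also tend to $x$, and Step 2 gives $y-z\perp T_zL$. But the component of a short chord of $L$ normal to $T_zL$ has length $O(|y-z|^2)$. This is a contradiction, so $F=L$ near $x$. By Step 1, all components of $F$ have the same dimension. ∎

## B Geometry of parallel partitions (Lem. 11)

**Part (1).** Let $x,y$ lie in a cell $F$. Rescale $\xi\in N_x$ so that $x$ is the only nearest point of $F$ to $x+\xi$. By equidistance, the cell of $x+\xi$ contains a point $y+\eta$ with $|\eta|=|\xi|$. Any such $\eta$ is normal, since $y$ is a nearest point of $F$ to $y+\eta$.

For $0<s<1$, the cell of $y+s\eta$ lies within $s|\xi|$ of $F$ and contains a point within $(1-s)|\xi|$ of $x+\xi$. By uniqueness of the nearest point, that point is $x+s\xi$. Now (F2) shows that $\xi,\eta$ are matched.

**Tubes.** At one point $x\in F$, choose $r_0>0$ with $d_F(x+\xi)=|\xi|$ for all normal $\xi$ of length at most $r_0$. Part (1) transfers this property to every point of $F$. So on the *tube* $\{d_F<r_0\}$ the nearest-point map $\pi_F$ is single-valued and smooth.

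The proof of (1) also shows that, for $0<\lambda\le1$, the map
$$h_\lambda(w)=\pi_F(w)+\lambda(w-\pi_F(w))$$
takes each cell in the tube onto a cell. It is a diffeomorphism onto a thinner tube, and $\pi_F\circ h_\lambda=\pi_F$. With (F3), it follows that $\pi_F:L\to F$ is a surjective submersion for every cell $L$ in the tube. In particular $\dim L\ge\dim F$, so $\Omega$ is open.

**Part (2).** Call $z$ *good* if $N_z$ is spanned by gradients of smooth basic functions, each defined on an open union of cells containing $z$. By (1), such a function has gradients of equal length at $z$ and at any $z'\sim z$. By polarisation, inner products of gradients agree as well. So if $z$ is good, then $z'$ is good, and $\nabla f(z)\mapsto\nabla f(z')$ is a linear isometry taking each normal vector to its only match at $(z,z')$.

Good points are dense. In any open ball, choose $z$ at which the span of these gradients has greatest dimension. If a unit $v\in N_z$ were orthogonal to that span, the distance from the cell of $z$ would enlarge the span at $z+sv$ for small $s>0$.

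Now let $x,y\in F\subseteq\Omega$. Choose a good cell $L$ in the tube of $F$, and points $x+\xi,\,y+\eta\in L$ projecting to $x,y$. The diffeomorphism $h_\lambda$ preserves goodness, so the required isometry exists at $(x+\lambda\xi,\,y+\lambda\eta)$.

Since $\dim L=\dim F$, the map $\pi_F:L\to F$ is a local diffeomorphism. The tangent spaces at those two points therefore converge to $T_x$ and $T_y$ as $\lambda\to0$. A subsequential limit of the isometries is the required $O$, because $\sim$ is closed.

**Part (3).** Let $x\in F\subseteq\Omega$, let $\xi\in N_x$ be a unit vector, and write $S=S_\xi$. Let $L_s$ be the cell of $x+s\xi$. For small $s>0$, a local inverse of $\pi_F:L_s\to F$ extends $\xi$ to a smooth unit normal field $\xi(\cdot)$ near $x$, all of whose values are matched with $\xi$. So $E_s(z)=z+s\xi(z)$ maps into $L_s$ for every real $s$. At $x$,
$$dE_s=I-sS+sA,$$
for a linear map $A:T_x\to N_x$.

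For all but finitely many $s$ this differential is injective. Then $L_s\subseteq\Omega$, with tangent space $\operatorname{im}dE_s$ at $x+s\xi$. For any $s_0$, (F1) gives $E_{s_0}=\pi_{L_{s_0}}\circ E_s$ for $s$ near $s_0$. The submersion property then shows that $dE_{s_0}$ has rank $\dim L_{s_0}$.

For small $s>0$, the Hessian of $d_F$ at $x+s\xi$ is the block-diagonal operator
$$\mathcal H(s)=-S(I-sS)^{-1}\ \text{ on }T_x,\qquad s^{-1}I\ \text{ on }N_x\cap\xi^\perp,\qquad0\ \text{ on }\mathbb R\xi .$$
Let $\Pi(s)$ be the orthogonal projection onto $(\operatorname{im}dE_s)^\perp$ where $dE_s$ is injective. It is rational in $s$ and bounded, so it extends without real poles. Put
$$\kappa(s)=\operatorname{tr}\big(\mathcal H(s)\Pi(s)\big).$$
For small $s>0$, this is the trace of the Hessian of the basic function $d_F$ over $N_{x+s\xi}$. By (2), it equals the corresponding quantity for $(y,O\xi)$. The two rational functions are therefore identical.

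We compute the residue at a real $s_0\ne0$. Let $\mathcal E=\ker(I-s_0S)\subseteq T_x$. The residue of $\mathcal H$ is the orthogonal projection onto $\mathcal E$. The kernel $\mathcal K$ of $dE_{s_0}$ lies in $\mathcal E$, and its image is orthogonal to $\mathcal E$. For $a\in\mathcal K$ we have $dE_sa=(1-s/s_0)a$. So $\operatorname{im}dE_s$ tends to $\operatorname{im}dE_{s_0}\oplus\mathcal K$ as $s\to s_0$, and
$$\operatorname{Res}_{s_0}\kappa=\dim\mathcal E-\dim\mathcal K=\dim\mathcal E-d+\dim L_{s_0}.$$
The residue and the cell $L_{s_0}$ are the same for $(x,\xi)$ and $(y,O\xi)$. Thus $S_\xi$ and $S_{O\xi}$ have the same non-zero eigenvalues with the same multiplicities, and hence the same trace.

**Part (4).** Every point of $\mathbb R^n$ lies on a normal line from a fixed $d$-dimensional cell. All but finitely many points of such a line lie in $\Omega$, as just shown. So $\Omega$ is dense.

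Take the cells through a countable dense subset of $\Omega$. If $z$ lies in a cell $F$ of dimension below $d$, one of these cells, $L$, lies in the tube of $F$. The set $L\cap\pi_F^{-1}(z)$ is a non-empty manifold of positive dimension, and it consists of nearest points of $L$ to $z$. These lie on a sphere, so three of them are affinely independent. Each is a subgradient at $z$ of the convex function
$$\tfrac12\big(|w|^2-d_L(w)^2\big)=\sup_{a\in L}\big(\langle w,a\rangle-\tfrac12|a|^2\big).$$

The set where a finite convex function has a subdifferential of dimension at least two has $\sigma$-finite $(n-2)$-dimensional Hausdorff measure [19]. So the same is true of $\mathbb R^n\setminus\Omega$.

For $n\ge3$, such a set is polar. For each point outside a polar set, some non-negative superharmonic function is finite at that point and infinite on the set [20, Ch. 5]. The minimum of these functions for $x$ and for $y$ is the required $h$. ∎
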